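# On Mining Most of the High-Affinity Patterns in Graph Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many network applications produce a stream of small graphs, and mine a summary of it for groups of nodes that tend to occur together. The result is usually judged by the percentages of wrong and missing patterns, whereas the known guarantees concern either one pattern or all patterns. We ask how large a summary must be for these percentages to be small.

Consider streams over $N$ nodes, with at most $m$ nodes per graph and a fixed affinity threshold. For every $\varepsilon>0$ there is a tolerance $\delta>0$ at which even 1% precision and 1% recall require $Nm^{1-\varepsilon}$ bits in the worst case, whatever the form of the summary. If patterns within the tolerance count neither for nor against the result, the bound becomes $Nm^{1-o(1)}$ for every fixed tolerance. On the other hand, for the affinity constraint, a stored summary of $o(Nm)+O(N\log N)$ bits achieves precision and recall tending to 1 under both conventions. The same results hold for frequent itemsets over $m$ items, with $N=m$.

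## 1. INTRODUCTION

Streams of small graphs arise whenever each event in a network involves a few participants, such as the authors of a paper or the hosts in an intrusion. Aggarwal, Li, Yu and Jin [2] proposed to mine such streams for node sets of high *affinity* and high edge density. They estimate affinity from a min-hash table with $k$ entries per node. They prove that any given pattern is unlikely to be misjudged, and they measure the percentages of false positives and false negatives in their experiments.

These are different kinds of accuracy. Suppose that the stream consists of all the $(m-1)$-node cliques on $m$ nodes, so that a pattern $P$ has affinity $1-|P|/m$. A row of the table separates one node from the others. With $k\le m/4$ rows, at least $3m/4$ nodes are never separated, and every subset of them gets estimate 1. Only $2^{0.71m}$ sets have affinity at least $0.81$. Hence, at threshold $0.9$ and with a tolerance of 10%, almost every reported pattern is wrong.

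This stream has a very short description, so the example condemns only one method. The natural question is whether *any* small summary can yield a list of patterns that is mostly right. A constant number of min-hash rows gives high recall, so one may hope that a few bits per node also give high precision. We determine the answer up to a factor $m^{o(1)}$, for fixed parameters and $\log N=o(m)$.

**(a)** Constant recall and constant precision require $m^{1-o(1)}$ bits per node when borderline patterns are ignored. When borderline patterns count as correct, they require $m^{1-\varepsilon}$ bits per node, provided that the tolerance is small enough in terms of $\varepsilon$ (Theorem 2). The hard streams consist of cliques, so the bounds hold for every density threshold.

**(b)** For the affinity constraint, a stored summary with $o(m)$ bits per node gives precision and recall $1-o(1)$ (Theorem 1).

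**(c)** For frequent itemsets over $m$ items, with borderline itemsets ignored, the space needed for 99% precision and recall is $m^{2-o(1)}$ and also $o(m^2)$ (Corollary 1). Error-free summaries can require $\Omega(m^2)$ bits [9]. Allowing errors can therefore save more than any constant factor, but never a power of $m$.

We review related work next, and set up the model in Section 2. Section 3 constructs the summary, and Section 4 proves the lower bound. Section 5 concludes. Two combinatorial lemmas are proved in the Appendix.

### 1.1 Related Work

Min-hashing was applied to association mining in [6] and to graph streams in [2]. The replacement of hash indices by short labels is due to Li and König [8]. Riondato and Upfal [11] bound the sample size needed to judge all itemsets correctly.

The closest work is that of Liberty, Mitzenmacher, Thaler and Ullman [9]; see also Price [10]. For $m$ items and constant accuracy, they show that $\Theta(m)$ bits are needed to judge one given itemset, and $\Theta(m^2)$ bits to judge all of them. Chierichetti et al. [5] recently gave a short proof of the quadratic bound for additive estimates. These quadratic bounds recover the data from specially chosen queries, which need not be typical frequent itemsets. They do not apply to a list that may omit or misjudge 1% of the patterns. Afrati, Gionis and Mannila [1] study such approximate lists, as an optimization problem over unions of power sets. To our knowledge, for arbitrary summaries of this kind, no upper bound below $m^2$ and no lower bound polynomially above $m$ was known.

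Our lower bound uses the nearly complete Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [3, 12]. Our upper bound uses the regularity lemma [13]. Both tools have been used for streaming matchings, induced matchings by Goel, Kapralov and Khanna [7] and regularity by Assadi et al. [4]. The additional difficulty here is that errors are measured against the *number* of true patterns. The lower bound must make the informative patterns outnumber all others, and the upper bound must charge its mistakes to true patterns.

## 2. MODELING APPROXIMATE PATTERN LISTS

A stream is a sequence of graphs over $N$ nodes, each with at most $m\le N$ nodes. A *pattern* is a set of at least two nodes. Logarithms written $\log$ are binary.

**Definition 1** ([2]). *The affinity $A(P)$ is the number of graphs containing all nodes of $P$, divided by the number containing at least one.*

We put $A(P)=0$ if no node of the pattern $P$ occurs, and $A(\{v\})=1$ for single nodes. The model of [2] also requires the edge density of $P$, averaged over the graphs containing it, to be at least $\gamma$. On a stream of cliques, such as a co-authorship stream, this requirement holds automatically. We work with affinity, and use a gap version of the $\delta$-errors of [2].

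**Definition 2.** *Fix $\theta,\delta\in(0,1)$. A pattern is true if $A(P)\ge\theta$, false if $A(P)<(1-\delta)\theta$, and borderline otherwise. Let $\mathcal F_\theta$ be the family of true patterns. Suppose that a list $\mathcal O$ contains $TP$ true patterns and $FP$ false patterns. Its recall is $TP/|\mathcal F_\theta|$, its precision is $1-FP/|\mathcal O|$, and its strict precision is $TP/(TP+FP)$.*

We read $0/0$ as perfect accuracy. Precision counts borderline patterns as correct, while strict precision ignores them. Strict precision never exceeds precision.

**Definition 3.** *A summary scheme consists of an encoder, which maps a stream to a bit string, and a decoder, which maps the string to a list. They may share random coins, and their time and number of passes are unrestricted. The size of the scheme is the maximum length of the string.*

A min-hash row is a random partition of the nodes. Order the graphs at random, and group the nodes by the first graph in which they occur. Nodes that never occur form singletons. Every block has at most $m$ nodes, and $A(P)$ is the probability that $P$ lies in one block.

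**Property 1.** *(a) For every node $v$, $\sum_u A(\{u,v\})\le m$. (b) If $\emptyset\ne F\subseteq Q$, then for every set $R$,*
$$A(F\cup R)-A(Q\cup R)\le A(F)-A(Q).$$

The sum in (a) is the expected size of the block of $v$. For (b), if $F\cup R$ lies in a block and $Q\cup R$ does not, then $F$ lies in a block and $Q$ does not.

## 3. A SUMMARY BELOW THE SAMPLING BOUND

This section applies to any random partition with blocks of size at most $m$. Constants may depend on all parameters except $N$ and $m$.

A *labelled table* has $k$ independent partitions as its rows, and gives every block an independent uniform label from $[q]$. It takes $Nk\lceil\log q\rceil$ bits. Let $\hat A(P)$ be the fraction of rows in which all nodes of $P$ have the same label. Then $\hat A$ can only decrease as $P$ grows, and
$$A(P)\le \mathbb E\hat A(P)\le A(P)+1/q .$$

A table with a small multiple of $m$ rows has too many candidates to reject. We will therefore first reduce the candidates, by storing a family of *cores* which approximate the large true patterns.

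### 3.1 Determining Cores

The following consequence of the regularity lemma is proved in Appendix A.

**Lemma 1.** *Let $\xi>0$ and let $h$ be sufficiently large. Every graph $H$ on $h$ vertices has a subgraph $H'$, described by $\xi h^2$ bits, with the following property. If disjoint sets $X,Y$ are completely joined in $H$, then they are completely joined in $H'$ after at most $\xi h$ vertices are removed from each.*

**Lemma 2.** *Let $0<\zeta<\theta$ and let $m$ be sufficiently large. There is a family of nonempty sets, called cores, which is described by $\zeta Nm+O(N\log N)$ bits and satisfies:*

*(a) Every core has affinity at least $\theta-\zeta$.*

*(b) Every true pattern with more than $\zeta m$ nodes contains a core which omits at most $\zeta m$ of its nodes.*

**Proof.** Call a true pattern large if it has more than $\zeta m$ nodes. Choose a maximal family $P_1,\dots,P_\ell$ of large patterns whose pairwise intersections have fewer than $\zeta^2m/2$ nodes. For $j=\lceil 2/\zeta\rceil$, any $j$ of them cover more than $j\zeta m(1-(j-1)\zeta/4)\ge m$ nodes. So a block contains at most $2/\zeta$ of them. A partition has at most $N/(\zeta m)$ blocks big enough to contain any. Taking expectations gives $\ell\theta\le 2N/(\zeta^2m)$, so $\ell=O(N/m)$.

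Define
$$V_i=\Big\{u:\ \sum_{v\in P_i}A(\{u,v\})\ge\theta\zeta^2m/2\Big\}.$$
Since $|P_i|\le m$, Property 1(a) gives $|V_i|=O(m)$. Every large pattern shares at least $\zeta^2m/2$ nodes with some $P_i$, and is then contained in $V_i$. Listing all the $V_i$ takes $O(N\log N)$ bits.

Fix $i$ and take $q=\lceil8/\zeta\rceil$. By Hoeffding's inequality and a union bound, some labelled table with $m\le k=O(m)$ rows satisfies $|\hat A-A|\le\zeta/4$ on all nonempty subsets of $V_i$. Form a bipartite graph $H$ between $V_i$ and $[k]\times[q]$ by joining each node to its label in each row. A nonempty set $P$ has exactly $k\hat A(P)$ common neighbors.

The graph has $h=\Theta(m)$ vertices. Apply Lemma 1 with a constant $\xi$ so small that $\xi h\le\zeta m/4$ and $\ell\xi h^2\le\zeta Nm$, and store $H'$. The cores in $V_i$ are the nonempty sets with at least $(\theta-\zeta/2)k$ common neighbors in $H'$. Part (a) holds because $H'\subseteq H$. A large pattern in $V_i$ has at least $(\theta-\zeta/4)k$ common neighbors in $H$, so Lemma 1 gives (b). □

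The few nodes outside a core can still destroy the affinity of a pattern. The next lemma will show that such a pattern either has a small witness against it, or is close to a true pattern.

**Lemma 3.** *For $\alpha,\epsilon\in(0,1)$ there is $\zeta>0$ such that, for sufficiently large $m$, every nonempty set $Q$ with $|Q|\le m$ satisfies one of the following:*

*(a) Some nonempty $F\subseteq Q$ has $|F|\le\alpha m$ and $A(F)\le A(Q)+\epsilon$.*

*(b) Some nonempty $Q'\subseteq Q$ has $|Q\setminus Q'|\le\alpha m$ and $A(Q')\ge A(Q)+\zeta$.*

**Proof.** Let $p=\alpha/2$, $c=\ln p/\ln(1-p)\ge1$ and $\zeta=\frac12(\epsilon/2)^c$. Fix $v\in Q$, and let $Z$ contain each other node of $Q$ independently with probability $p$. Put
$$X=A(Z\cup\{v\})-A(Q),\qquad Y=A(Q\setminus Z)-A(Q).$$
Both lie in $[0,1]$. Let $J$ be the number of nodes of $Q$ outside the block of $v$ in a random partition. Jensen's inequality gives
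$$\mathbb EY=\mathbb E\big[p^J\mathbf 1_{J\ge1}\big]\ \ge\ \Big(\mathbb E\big[(1-p)^J\mathbf 1_{J\ge1}\big]\Big)^c=(\mathbb EX)^c .$$
For large $m$, the event $|Z|+1\le\alpha m$ has probability at least $1-\zeta\ge1/2$. If (a) fails, then $X>\epsilon$ on this event, so $\mathbb EX\ge\epsilon/2$ and $\mathbb EY\ge2\zeta$. Some outcome in the event therefore has $Y\ge\zeta$, which gives (b). □

**Theorem 1.** *For all $\theta,\delta,\xi\in(0,1)$ there is $\alpha>0$ such that the following holds for sufficiently large $m$ and all $N\ge m$. There is a scheme of size $\xi Nm+O(N\log N)$ whose list, on every stream, satisfies*
$$FP+(|\mathcal F_\theta|-TP)\le2^{-\alpha m}|\mathcal F_\theta| .$$

**Proof.** Let $\epsilon=\delta\theta/4$, and call a set *low* if its affinity is below $\theta-3\epsilon$. Let $C_v$ be the set of $u$ for which $\{u,v\}$ is not low. Property 1(a) gives $|C_v|\le4m/\theta$. For a small constant $\alpha$, let $E$ be the number of subsets of size at most $3\alpha m$ in a set of size $\lfloor4m/\theta\rfloor$. Then $\ln E=O(\alpha\log(1/\alpha))m$.

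The summary has two parts. The first is a labelled table with
$$q=\lceil1/\epsilon\rceil,\qquad k=\big\lceil\epsilon^{-2}\ln(4N^2E\,2^{\alpha m})\big\rceil .$$
The second is the family of cores for a value $\zeta\le\alpha$ given by Lemma 3. Choosing $\alpha$ small enough gives the claimed size.

A set *passes* if $\hat A\ge\theta-\epsilon$. The decoder lists a passing pattern if it has at most $3\alpha m$ nodes, or if it contains a core omitting at most $\zeta m$ of its nodes. By Lemma 2, every passing true pattern is listed.

By Hoeffding's inequality, a given true pattern fails, or a given low set passes, with probability at most $p=(4N^2E\,2^{\alpha m})^{-2}$. A minimal low set is either a pair or a subset of some $C_v$. So at most $N^2+NE$ minimal low sets have size at most $3\alpha m$. With probability at least $7/8$ none of them passes, and then no low set of size at most $3\alpha m$ passes. Call this event $\mathcal E$.

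Call a false pattern a *suspect* if it has no low pair and is obtained from a true pattern by adding at most $2\alpha m$ nodes. The added nodes lie in $C_v$ for any $v$ in that true pattern. Hence there are at most $E|\mathcal F_\theta|$ suspects.

We claim that under $\mathcal E$, every listed false pattern $P$ is a suspect. Since $P$ is low and passes, it has more than $3\alpha m$ nodes. So it contains a core $Q$ with $R=P\setminus Q$ of size at most $\alpha m$. Apply Lemma 3 to $Q$. In case (a), Property 1(b) gives
$$A(F\cup R)\le A(P)+\epsilon<\theta-3\epsilon .$$
Then $F\cup R$ is a passing low set of size at most $2\alpha m$, contrary to $\mathcal E$. So case (b) holds, and $Q'$ is a true pattern omitting at most $2\alpha m$ nodes of $P$. Also, $P$ has no low pair under $\mathcal E$. This proves the claim.

The expected number of failing true patterns and passing suspects is at most $p(E+1)|\mathcal F_\theta|\le2^{-\alpha m}|\mathcal F_\theta|/4$. By Markov's inequality, the table gives the required accuracy with probability at least $5/8$. The encoder stores such a table. □

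### 3.2 Extension to Data Streams

The summary can be built in one pass, with success probability at least $1/2$. Maintain the min-hash table of [2] with $O(m\log N)$ rows. With probability $0.9$, it estimates every affinity within $\zeta/4$. At the end, apply Lemma 2 to a uniformly random row of this table, with parameters $\theta-\zeta/4$ and $\zeta/2$. The resulting cores have properties (a) and (b) for the original stream. The labelled table is maintained in the same pass. The saving is in the stored summary, and not in the working memory.

## 4. A LOWER BOUND FOR ALL SUMMARIES

We construct streams in which almost every true pattern consists of an *address* and a random half of a secret belonging to that address. There will be about $m$ addresses per $m$ nodes, each with a secret of about $m$ bits. Induced matchings allow all these secrets to share the same nodes. We use the following form of the construction in [3], which is proved in Appendix B.

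**Lemma 4.** *For large $d$, put*
$$M=(2\lfloor d^{1/5}\rfloor+1)^d,\quad L=32^dM,\quad K=\big\lceil\big(1-2\exp(-d^{1/5}/32)\big)M\big\rceil .$$
*There are a set $\Sigma$ of size $M$, a relation $H\subseteq\Sigma\times\Sigma$ and a coloring $\chi:H\to[L]$ such that:*

*(a) Every $\sigma\in\Sigma$ is the second coordinate of exactly $K$ pairs in $H$.*

*(b) If distinct pairs $(\omega,\sigma),(\omega',\sigma')\in H$ have the same color, then $(\omega',\sigma)\notin H$.*

By (b), the $K$ pairs at $\sigma$ have distinct colors. Let $\Gamma(\sigma)$ be the set of these colors.

### 4.1 The Hard Streams

Fix a constant $\lambda\in(0,1/2)$ and an integer $b$ with $b_0\le b\le\frac12\log\log m$. The constant $b_0=b_0(\lambda)$ is large enough for all the estimates below. Index the $b$ *levels* by $j=0,\dots,b-1$.

For an address $u\in\Sigma^b$, let $S_u$ be the set of $x\in\Sigma^b$ with $(x_j,u_j)\in H$ for all $j$. It has size $s=K^b$. For $x\in S_u$, put $\chi(x,u)=(\chi(x_j,u_j))_j\in[L]^b$. Applying Lemma 4(b) in one coordinate gives
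$$\chi(x,u)=\chi(x',u')\ \text{ and }\ (x,u)\ne(x',u')\quad\Longrightarrow\quad x'\notin S_u. \tag{1}$$

Set
$$B=b^2,\quad t=M,\quad T=b^{4b}st,\quad G=bBM,\quad W=2tL^b,\quad r=W+3T+3G .$$
A *cluster* has four kinds of nodes.

- **Address nodes.** There are $G$ groups $(j,\sigma,i)$, with $\sigma\in\Sigma$ and $i\in[B]$. A group of level $j$ has $r_j=r(2B)^j$ nodes and price $TB^j$.
- **Fillers.** There are $3T$ of them, each of price 1.
- **Data nodes.** These are the $W$ triples $(y,i,w)\in[L]^b\times[t]\times\{0,1\}$. We call $y$ the color of the node.
- **Anchors.** Their number $a$ equals the number of all other nodes in the cluster.

The price $\pi(P)$ is the total price of the groups and fillers that $P$ meets.

Since $\log M=\Theta(d\log d)$, a cluster has at most $b^{O(b)}32^{db}M^{b+2}\le M^{b+c_0}$ nodes when $b\le\log d$, where $c_0$ is an absolute constant. Choose the largest $d$ with $M^{b+c_0}\le m$. Maximality gives $\log m=O(bd\log d)$, so $d\ge\sqrt{\log m}$ and indeed $b\le\log d$. Increasing $d$ by one multiplies $M$ by $2^{O(d)}$. Hence $m\le M^{b+O(1)}$, which gives
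$$M^b=m^{1-O(1/b)},\qquad t/\log m\to\infty. \tag{2}$$

Let $g$ be a real parameter with $\lambda\le gB^b\le1/\lambda$, so that $g\le1$. Put $\kappa=g/T$ and $\mu=g/(b^3K)$. Each address $u$ has a uniformly random secret $z_u:S_u\times[t]\to\{0,1\}$. The $st$ data nodes $(\chi(x,u),i,z_u(x,i))$ are called *correct* for $u$.

Given the secrets, generate a random subset of the cluster by the following independent deletions.

1. Choose $x\in\Sigma^b$ uniformly. Delete the groups $(j,\sigma,\cdot)$ with $(x_j,\sigma)\notin H$. For all $u$ with $x\in S_u$ and all $i$, delete the data node $(\chi(x,u),i,1-z_u(x,i))$.
2. Activate each pair $(j,c)$, with $c\in[L]$, independently with probability $1-\exp(-\mu)$. An active pair deletes the data nodes with $y_j=c$ and the groups $(j,\sigma,\cdot)$ with $c\in\Gamma(\sigma)$.
3. Delete each group and each filler independently, with probability $1-\exp(-\kappa\cdot\text{price})$.

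Let $f(P)$ be the probability that all of $P$ survives, and let $\nu=\lambda\kappa/(4b)$. Note that $1/\nu=O(bTB^b)=O(m)$. By Hoeffding's inequality and a union bound, some collection of $O(m^3)$ outcomes approximates every $f(P)$ within $\nu$. Fix such a collection, and turn each outcome into a clique. Anchors are never deleted, so
$$|A(P)-f(P)|\le\nu\quad\text{whenever $P$ lies in the cluster and contains an anchor.} \tag{3}$$

The stream consists of $\lfloor N/m\rfloor$ disjoint clusters with independent secrets. It has $O(Nm^2)$ graphs. A pattern not contained in a cluster has affinity zero.

Put $f^*=(K/M)^b\exp(-\mu bK)$. Since $\mu bK=g/b^2$ and $d\ge2^b$, we have $\ln(1/f^*)\le2g/b^2$.

**Definition 4.** *A threshold $\theta\ge\lambda$ is regular if*
$$\ln(f^*/\theta)=\kappa(Te+k+\phi),$$
*where $e=\sum_{j<b}e_jB^j$ has digits $1\le e_j<B$, $k$ is an integer with $0\le k\le(1-1/b)T$, and $1/b\le\phi\le1-1/b$. It is interior if in addition $\theta\ge2\lambda$ and $k\le(1-2/b)T$.*

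### 4.2 Counting the True Patterns

Fix a regular threshold. Let $\mathcal T_u$ be the family of patterns in a cluster which

- contain an anchor and at most $k$ fillers,
- meet exactly $e_j$ groups on each level $j$, all of the form $(j,u_j,\cdot)$, and
- contain only data nodes that are correct for $u$.

These families are disjoint. With $\Phi(k)=\sum_{i\le k}\binom{3T}i$ and $R=\prod_j\binom B{e_j}(2^{r_j}-1)^{e_j}$, each has size
$$\tau=(2^a-1)\,R\,\Phi(k)\,2^{st}.$$

**Lemma 5.** *For all secrets, every member of every $\mathcal T_u$ is true. A cluster has at most $3\cdot2^{-t}M^b\tau$ other true patterns.*

**Proof.** Say that $P$ *points to* $u$ if it meets a group $(j,u_j,\cdot)$ on every level. Such a pattern survives Step 1 only if $x\in S_u$. Call $x\in S_u$ *lost* if it deletes a node of $P$, and let $v_1$ be the number of lost $x$. The $bK$ pairs $(j,c)$ with $c\in\Gamma(u_j)$ would each delete a node of $P$ in Step 2. Call any other pair that would do so *extra*, and let $v_2$ be the number of extra pairs. Then
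$$f(P)=f^*\,(1-v_1/s)\exp(-\mu v_2-\kappa\pi(P)). \tag{4}$$

Let $P\in\mathcal T_u$. Clearly $v_2=0$, and (1) shows that no $x\in S_u$ deletes a correct node, so $v_1=0$. Hence $f(P)\ge\theta\exp(\kappa\phi)>\theta+\nu$, and $P$ is true by (3).

We now count the other true patterns. At most $2^a\le2^{-t}\tau$ of them have no anchor. An anchored true pattern satisfies
$$f(P)\ge\theta-\nu>\theta\exp(-\kappa/b)\ge f^*\exp(-\kappa(Te+k+1)). \tag{5}$$
Since $f(P)\le\exp(-\kappa\pi(P))$, this gives
$$\pi(P)<Te+k+1+2T/b^2<T(e+1).$$
Thus, if $P$ meets $n_j$ groups on level $j$, then $\sum n_jB^j\le e$.

**Case 1: $(n_j)\ne(e_j)$.** Replacing $B$ groups of one level by one group of the next preserves the price and strictly increases the number of nodes. Repeating this leads to the base-$B$ digits of an integer at most $e$. Reading base-$B$ digits in base $2B$ is strictly increasing. Hence the groups met by $P$ have at most $V-r$ nodes in total, where $V=\sum e_jr_j$.

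There are therefore at most $2^a\,2^G\,2^{V-r}\,2^{W+3T}$ such patterns. Since $\tau\ge2^{a-1+V-bB+st}$, the choice of $r$ makes this at most $2^{-t}\tau$.

**Case 2: $(n_j)=(e_j)$.** All $e_j$ are positive, so $P$ points to some $u$. Fix such a $u$, and put
$$h_1=b^{4b}t\le\frac1{s\kappa},\qquad h_2=b^{4b-3}tK^{b-1}=\frac\mu\kappa .$$
By (4) and (5), $P$ has at most $k-v_1h_1-v_2h_2$ fillers. In particular, $v_2\le T/h_2=b^3K$.

Suppose first that $v_1=v_2=0$. Each data node of $P$ then has a color in $\prod_j\Gamma(u_j)$, that is, a color $\chi(x,u)$ with $x\in S_u$. It is correct, because $x$ is not lost. If $P$ met a group $(j,\sigma,\cdot)$ with $\sigma\ne u_j$, then any $c\in\Gamma(\sigma)$ would also be the color of a pair $(\omega',u_j)$, because $v_2=0$. Lemma 4(b) would give $(\omega',\sigma)\notin H$, and every $x\in S_u$ with $x_j=\omega'$ would be lost. Therefore $P\in\mathcal T_u$.

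Now fix $(v_1,v_2)\ne(0,0)$. There are at most $s^{v_1}(bL)^{v_2}$ choices for the lost elements and extra pairs, and at most $2^GR$ choices for the address nodes.

If $v_{2,j}$ extra pairs are on level $j$, the data nodes of $P$ can use only
$$\prod_j(K+v_{2,j})\le s+v_2(2b^3K)^{b-1}$$
colors. Among the $s$ colors $\chi(x,u)$, incorrect nodes are possible only when $x$ is lost. So the data nodes come from a fixed set of size at most $st+tv_1+2tv_2(2b^3K)^{b-1}$.

Finally, $\Phi(i-1)\le\Phi(i)/2$ for $i\le T$. So there are at most $\Phi(k)2^{-v_1h_1-v_2h_2}$ choices for the fillers.

The number of patterns is thus at most $\tau2^G\alpha_1^{v_1}\alpha_2^{v_2}$, where
$$\log\alpha_1=\log s+t-b^{4b}t,\qquad \log\alpha_2=\log(bL)-(b^b-2^b)\,b^{3b-3}tK^{b-1}.$$
We have $G=b^3t$, and $\log s$ and $\log(bL)$ are at most $t$. Hence $\alpha_1,\alpha_2\le2^{-G-t-2}$. The sum over $(v_1,v_2)\ne(0,0)$ is at most $2^{-t}\tau$ for each of the $M^b$ addresses. Adding the three contributions proves the lemma. □

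Put $\beta=\lambda st/30$. The next lemma shows that a list cannot hide its errors among borderline patterns.

**Lemma 6.** *If $\theta$ is interior and $\delta\le b^{-7b}$, then $|\mathcal F_{(1-\delta)\theta}|\le2^{\beta/2}|\mathcal F_\theta|$.*

**Proof.** Let $\Delta=\lfloor st/b^2\rfloor$. The threshold $\theta'=\theta\exp(-\kappa\Delta)$ is regular, with the same $e$ and with $k+\Delta$ in place of $k$. Since $\kappa\Delta\ge\lambda b^{-6b-2}/2\ge2\delta$, we have $\theta'\le(1-\delta)\theta$. Lemma 5, applied to both thresholds, gives
$$\frac{|\mathcal F_{\theta'}|}{|\mathcal F_\theta|}\le\frac{2\Phi(k+\Delta)}{\Phi(k)}\le2\Phi(\Delta)\le2(9T/\Delta)^\Delta .$$
The logarithm of the last expression is $O(st\log b/b)$, which is at most $\beta/2$. □

### 4.3 Size of the Summary

**Lemma 7.** *Let $\theta$ be regular and let $1/m\le\rho\le1$. Call a list adequate if it has recall at least $\rho$ and contains at most $2^\beta|\mathcal F_\theta|$ patterns of affinity below $\lambda$. A scheme whose list is adequate with probability at least $1/2$ on the random stream has size at least $\rho Nm^{1-O(1/b)}$.*

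**Proof.** Let $I$ be the set of pairs consisting of a cluster and an address. For $i\in I$ with address $u$, let $\mathcal U_i$ consist of the anchored patterns in that cluster which point to $u$ and to no other address, and which have at least $t/3$ data nodes of color $\chi(x,u)$ for every $x\in S_u$. These families are disjoint and do not depend on the secrets.

A uniform member of $\mathcal T_i$ contains each correct node independently with probability $1/2$. So it lies outside $\mathcal U_i$ with probability at most $s\exp(-t/18)$. By Lemma 5 and (2), we have $|I|\tau\le|\mathcal F_\theta|\le2|I|\tau$, and at most $\rho|I|\tau/4$ true patterns lie outside $\bigcup_i(\mathcal T_i\cap\mathcal U_i)$.

Call $P\in\mathcal U_i$ *plausible* if, for at least $\lambda s/2$ elements $x\in S_u$, all its data nodes of color $\chi(x,u)$ are correct. An implausible pattern survives Step 1 with probability below $\lambda/2$, so its affinity is below $\lambda$. Plausibility depends only on the secret of $i$. A fixed $P\in\mathcal U_i$ is plausible with probability at most $2^s2^{-\lambda st/6}\le2^{-4\beta}$.

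Fix a list $\mathcal O$. Call $i$ *lucky* if $\mathcal O\cap\mathcal U_i$ is nonempty and at least a fraction $2^{-2\beta}$ of its members are plausible. By Markov's inequality, this has probability at most $2^{-2\beta}$. These events are independent for different $i$.

Suppose that $\mathcal O$ is adequate. Its recall implies that at least $\rho|I|/2$ indices have $|\mathcal O\cap\mathcal T_i\cap\mathcal U_i|\ge\rho\tau/4$, and all these patterns are plausible. At most $\rho|I|/4$ indices have more than $2^{\beta+3}\tau/\rho$ implausible patterns in $\mathcal O\cap\mathcal U_i$. Hence at least $\ell=\lceil\rho|I|/4\rceil$ indices have a plausible fraction of at least $\rho^22^{-\beta-6}\ge2^{-2\beta}$, and are lucky. A fixed list is therefore adequate with probability at most
$$\binom{|I|}{\ell}2^{-2\beta\ell}\le(12/\rho)^\ell\,2^{-2\beta\ell}\le2^{-\beta\ell}.$$

Once its coins are fixed, a scheme of size $S$ can produce fewer than $2^{S+1}$ lists. So $S\ge\beta\ell-2$. Since $s\ge M^b/2$ and $|I|\ge NM^b/(2m)$, this is at least $\rho NM^{2b}/m$. Now apply (2). □

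**Theorem 2.** *Fix $\theta\in(0,1)$. The following hold for sufficiently large $m$, all $N\ge m$ and all $\rho\in[1/m,1]$, for schemes that succeed with probability at least $1/2$ on every stream of $O(Nm^2)$ cliques.*

*(a) For every $\varepsilon>0$ there is $\delta>0$ such that recall and precision at least $\rho$ require size at least $\rho Nm^{1-\varepsilon}$.*

*(b) For every fixed $\delta\in(0,1)$, recall and strict precision at least $\rho$ require size at least $\rho Nm^{1-O(1/\log\log m)}$.*

**Proof.** Take $\lambda$ sufficiently small in terms of $\theta$, and in (b) also take $\lambda\le(1-\delta)\theta$. Choose $g$ so that Definition 4 holds with $e=B^b-1$, $k=0$ and $\phi=1/2$. This is a linear equation in $g$. Its solution has $gB^b$ within a factor 2 of $\ln(1/\theta)$, so it is in the allowed range, and $\theta$ is interior.

For (a), take $b$ to be a sufficiently large constant and $\delta=b^{-7b}$. Precision at least $\rho$ and Lemma 6 give
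$$|\mathcal O|\le|\mathcal F_{(1-\delta)\theta}|/\rho\le m\,2^{\beta/2}|\mathcal F_\theta|\le2^\beta|\mathcal F_\theta| .$$
So a successful list is adequate, and Lemma 7 applies.

For (b), take $b=\lfloor\frac12\log\log m\rfloor$. Every pattern of affinity below $\lambda$ is false, and $FP\le TP/\rho\le m|\mathcal F_\theta|$. Again a successful list is adequate. □

The hardness does not depend on tuning the stream to the threshold. Take $g=\ln(1/\lambda)/B^b$ once and for all. Each of the conditions on $e$, $k$ and $\phi$ excludes a fraction $O(1/b)$ of the values of $\ln(f^*/\theta)$. Lemmas 6 and 7 therefore hold, on this one distribution, for all thresholds in $[2\lambda,1]$ outside a set of measure $O(1/b)$.

**Corollary 1.** *Theorems 1 and 2 hold for frequent itemsets over $m$ items, with $N=m$ and with relative support in place of affinity. In particular, for fixed $\theta,\delta\in(0,1)$, the optimal size for 99% recall and 99% strict precision is at least $m^{2-O(1/\log\log m)}$ and is $o(m^2)$.*

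**Proof.** For the upper bound, take a random transaction as one block and all other items as singletons. The affinity of a pattern is then its support. For the lower bound, use one cluster as the database. Support and affinity agree on anchored patterns, and the other patterns entered the proof only through their total number. □

## 5. CONCLUSIONS

We studied how large a summary of a graph stream must be for most of the mined patterns to be right. In the worst case, small error percentages cost almost $m$ bits per node, although a per-pattern guarantee costs only a constant number. Any smaller summary with provable precision must therefore use assumptions about the data beyond the size of the individual graphs.

Three questions remain open. The saving in Theorem 1 comes from the regularity lemma and grows extremely slowly, so the exact order between $m^{1-o(1)}$ and $o(m)$ is unknown. We have not achieved that saving in working memory. Finally, when borderline patterns count as correct, our exponent tends to 1 only as $\delta$ tends to 0, and a fixed tolerance may allow a polynomial saving.

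## APPENDIX

### A. PROOF OF LEMMA 1

A pair of vertex sets is $\eta$-regular if any two subsets, holding at least a fraction $\eta$ of their respective sets, have edge density within $\eta$ of that of the pair. The regularity lemma [13] states that for every $\eta>0$ there is $J$ with the following property. Every sufficiently large graph on $h$ vertices has a partition $V_0,\dots,V_j$, where $1/\eta\le j\le J$, $|V_0|\le\eta h$, the other parts have equal size, and all but $\eta j^2$ of their pairs are $\eta$-regular.

Call a pair *blocked* if it is regular and has density below $1-\eta$. Obtain $H'$ by deleting all edges in blocked pairs. Outside the blocked pairs, $H$ has at most $4\eta h^2$ non-edges. Indeed, at most $\eta h^2$ lie in each of four places: at $V_0$, inside parts, in irregular pairs, and in the remaining regular pairs. The partition, the blocked pairs and these non-edges determine $H'$. They take $O(\eta\log(1/\eta))h^2+O_\eta(h)$ bits, which is at most $\xi h^2$ for small $\eta\le\xi$ and large $h$.

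Let $X,Y$ be completely joined in $H$. Remove from $X$ its intersection with each $V_i$, $i\ge1$, of which it holds less than a fraction $\eta$. Do the same for $Y$. Each set loses at most $\eta h$ vertices. If the remaining sets met opposite sides of a blocked pair, those intersections would have density 1, contradicting regularity. □

### B. PROOF OF LEMMA 4

This is a variant of the geometric construction in [3]. Let $C=\lfloor d^{1/5}\rfloor$ and $\Sigma=\{-C,\dots,C\}^d$. For fixed $\sigma$ and uniform $\omega$, Hoeffding's inequality gives
$$\Pr\big[|\langle\omega,\sigma\rangle|>d/4\big]\le2\exp\big(-d/(32C^4)\big)\le2\exp(-d^{1/5}/32).$$
For each $\sigma$, we can therefore put into $H$ exactly $K$ pairs $(\omega,\sigma)$ with $|\langle\omega,\sigma\rangle|\le d/4$.

At most $2^d\binom{2d}d\le8^d$ integer vectors have squared length at most $d$. Greedy coloring gives a map $\psi:\Sigma\to[8^d]$ under which distinct points with the same value have squared distance more than $d$. Color $(\omega,\sigma)$ by the triple
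$$\big(y,\ \langle\omega,y\rangle,\ \psi(\omega)\big),\qquad\text{where } y=\omega+\sigma .$$
There are at most $(4C+1)^d(4C^2d+1)8^d\le L$ colors.

Suppose that distinct pairs $(\omega,\sigma)$ and $(\omega',\sigma')$ have the same color. Then $\omega'-\omega=\sigma-\sigma'\ne0$, and
$$\langle\omega',\sigma\rangle=\langle\omega',y\rangle-\langle\omega',\omega\rangle=\langle\omega,y\rangle-\langle\omega,\omega'\rangle=\langle\omega,\sigma'\rangle .$$
It follows that
$$d<\langle\omega'-\omega,\sigma-\sigma'\rangle=2\langle\omega',\sigma\rangle-\langle\omega,\sigma\rangle-\langle\omega',\sigma'\rangle\le2\langle\omega',\sigma\rangle+d/2 .$$
Thus $\langle\omega',\sigma\rangle>d/4$, and $(\omega',\sigma)\notin H$. □
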